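\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E_M}
\newcommand{\Enc}{\mathbf{Enc}}
\newcommand{\Dec}{\mathbf{Dec}}

\title{Encrypted asymptotic tracking with finite modulus\\ for bounded analytic nonlinear loops under linear controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which closed loops can track a dynamic reference asymptotically when a linear controller runs over additively homomorphic ciphertexts, with a finite modulus and without re-encryption. Feng and Kim showed that this is possible for an exactly known linear plant and a linear exosystem. We prove that a finite modulus suffices whenever the plant and the exosystem are real analytic, the controller has rational coefficients, and the quantized loop without encryption is uniformly bounded and tracks. The plant may be nonlinear and have unknown parameters, the reference may be chaotic, and no observability is needed. The regularity requirement is sharp. For sensors that send the residue of a rounded measurement, the statement holds in a Denjoy--Carleman class if and only if the class is quasianalytic; in particular, it fails for smooth systems. The modulus in this theorem is not explicit. We obtain explicit moduli in two cases, with an actuator that solves a linear program and has no model. For unknown linear loops of order $N$ with bounded coefficients and initial states, the modulus is of order $\gamma^{-2N}$ in the zooming-in factor $\gamma$, and the exponent is optimal. For exponentially convergent loops with an integer controller state matrix and an unknown Lipschitz steady state with $\nu$ frequencies, a modulus independent of $\nu$ gives the optimal error rate $k^{-1/\nu}$. All results assume that the measurement error tends to zero with the quantization step.
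\end{abstract}

\section{Introduction}

A controller that runs on a third-party server sees every measurement it processes. Homomorphic encryption (HE) removes this exposure by letting the server compute on ciphertexts. It has been applied to feedback control since \cite{kogiso}; see \cite{darup} for a survey.

The plaintexts of an HE scheme are integers modulo $q$, so a control input that outgrows $q$ is decrypted incorrectly. For linear dynamic controllers, this overflow is usually avoided by resetting the state \cite{murguia}, by re-encrypting the input \cite{kimtac}, or by using an integer state matrix \cite{cheon,lee}. Nonlinear plants are considered in \cite{lin}, and nonlinear dynamic controllers are implemented with re-encryption in \cite{kimnl} and with bootstrapping in \cite{jung}. Asymptotic tracking brings a further cause of overflow. The quantization step must tend to zero while the control input does not, so the integer that represents the input is unbounded.

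Feng and Kim \cite{feng}, extending the constant-reference scheme of \cite{kimcdc}, found a way around this. Their actuator receives only the lower bits of the input. It predicts the higher bits from earlier inputs, using the Cayley--Hamilton theorem for the exosystem. The construction rests on three conditions:
\begin{enumerate}
\item[1)] The plant and the exosystem are linear.
\item[2)] Their matrices are rational and exactly known, and the actuator holds the exact characteristic polynomial of the exosystem.
\item[3)] The closed loop converges faster than the quantization step shrinks.
\end{enumerate}
The later work \cite{feng2} relaxes 3) for linear plants by replacing a given controller with an approximating one. These results leave open whether a finite modulus is a peculiarity of linear models. The question is not one of data rate alone, since the server can only combine the residues of the measurements, and these may lose information that a general encoder would keep.

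This paper shows that none of the three conditions is needed, and identifies the regularity that is. Theorem~\ref{th:main} concerns any real analytic plant and exosystem under a rational linear controller. If the quantized loop is uniformly bounded and tracks, then the encrypted loop reproduces it exactly, for all time, with a finite modulus. The key step is a nonlinear substitute for the Cayley--Hamilton theorem: on a compact set, the next output of an analytic system is a \emph{Lipschitz} function of finitely many previous outputs. As a consequence, a stabilizable, detectable, right-invertible rational linear plant without zeros on the unit circle can track the references of any analytic exosystem on a compact invariant set, given preview (Corollary~\ref{cor}). Theorem~\ref{th:main} extends to all quasianalytic Denjoy--Carleman classes. Theorem~\ref{th:smooth} shows that it fails in every other such class, whatever the server and the actuator do with the residues of the rounded measurements.

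The actuator of Theorem~\ref{th:main} uses a parametric family of models, and the modulus comes from a compactness argument. In the second part of the paper we give an actuator that solves one linear program per step and uses only a few numerical bounds. It handles unknown real linear loops, including those with growing references (Theorem~\ref{th:lin}). It also handles exponentially convergent loops with an unknown Lipschitz quasi-periodic steady state, if the controller has an integer state matrix (Theorem~\ref{th:qp}). Lower bounds show that the exponent of the modulus is optimal in the first case and that the convergence rate is optimal in the second.

Several ingredients are borrowed. Besides \cite{feng}, unwrapping by prediction appears in modulo sampling \cite{romanov}, with an adaptive version for random signals in \cite{weiss}. Noetherian arguments are a classical way to prove that finitely many outputs determine the later ones \cite{sontag}; we need a quantitative form of this. A Lipschitz regression for the steady-state input is an \emph{assumption} in the continuous-time internal model design of \cite{byrnes} and in the tracking scheme with encoded references of \cite{isidori}. Our linear program follows the filter-fitting idea of Juditsky and Nemirovski \cite{juditsky}; see also \cite{ostrovskii}. The two lower bounds are volume arguments in the manner of \cite{tatikonda,kolmogorov}.

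Section 2 states the problem. Section 3 contains the results, Section 4 works out an example, and Section 5 concludes. The Appendix proves a lemma on sequences of functions.

\textbf{Notation.} $\|\cdot\|$ is the maximum norm or the matrix norm it induces; $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual vector norms. Lipschitz constants refer to $\|\cdot\|$. The map $Q$ rounds to a nearest integer. Rounding, the floor $\lfloor\cdot\rfloor$ and reduction modulo $q$ act componentwise, and $\Z_q=\{0,\dots,q-1\}$. The lower bits of an integer vector are its residue modulo $q$. We write $T^j$ for the $j$-th iterate of a map $T$, and $\sigma$ for the shift $(\sigma r)(k)=r(k+1)$.

\section{Problem formulation}

\subsection{Preliminaries of additively homomorphic encryption}

We use a cryptosystem with plaintext space $\Z_q$, such as \cite{paillier}. Its encryption and decryption maps, and two operations $\oplus$ and $\cdot$ on ciphertexts, satisfy
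\begin{gather*}
\Dec(\Enc(a))=a,\qquad
\Dec(\mathbf c\oplus\mathbf c')=\Dec(\mathbf c)+\Dec(\mathbf c')\bmod q,\\
\Dec(P\cdot\mathbf c)=P\,\Dec(\mathbf c)\bmod q
\end{gather*}
for all plaintext vectors $a$, ciphertext vectors $\mathbf c,\mathbf c'$ and integer matrices $P$. No other property is used.

\subsection{Tracking control of a nonlinear reference}

We collect the plant state, the exosystem state and all unknown constant parameters in one vector $x\in\R^n$, and write
\begin{equation}\label{sys}
x(k+1)=f(x(k),u(k)),\qquad y(k)=g(x(k)),\qquad e(k)=h(x(k)),\qquad x(0)\in X_0 .
\end{equation}
The maps are defined on the whole space, $u\in\R^m$ is the input, and $X_0$ is an arbitrary set. The vector $y$ stacks the signals sent by the sensor and by the reference provider. It may include nonlinear functions of what each of them measures. The goal is that the tracking error vanishes:
\begin{equation}\label{track}
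\lim_{k\to\infty}e(k)=0\qquad\text{for every }x(0)\in X_0 .
\end{equation}
A controller with rational matrices is given:
\begin{equation}\label{ctr}
\xi(k+1)=F\xi(k)+G\hat y(k),\qquad u(k)=H\xi(k)+J\hat y(k),\qquad \xi(0)=0 .
\end{equation}
It is driven by the quantized signal
\begin{equation}\label{quant}
\hat y(k)=l(k)\bar y(k),\qquad \bar y(k)=Q\big(y(k)/l(k)\big).
\end{equation}
The error $d(k):=\hat y(k)-y(k)$ satisfies $\|d(k)\|\le l(k)/2$. We call \eqref{sys}, \eqref{ctr}, \eqref{quant} the \emph{quantized loop}. It involves neither encryption nor a modulus.

After rescaling $\xi$, we may suppose that $G$ is an integer matrix. Fix $s\in(0,1]$ such that $H/s$ and $J/s$ are integer matrices. The step $l(k)>0$ follows a public schedule with $l(k)\to0$ and
\begin{equation}\label{zoom}
l(k+1)=\gamma_k l(k),\qquad 0<\gamma\le\gamma_k\le1,\qquad 1/\gamma_k\in\Z,\qquad F/\gamma_k\ \text{an integer matrix}.
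\end{equation}
Such a schedule always exists: take $\gamma_k=\gamma$, where $1/\gamma\ge2$ is a common denominator of the entries of $F$. This use of the zooming-in factor comes from \cite{feng}, but we impose no relation between $\gamma$ and the speed of the loop. If $F$ is an integer matrix, $l(k)$ may decrease as slowly as desired.

\begin{assumption}\label{as:1}
The quantized loop satisfies \eqref{track}, and there is a compact set $Z$ that contains $z(k):=(x(k),\xi(k))$ for all $k\ge0$ and all $x(0)\in X_0$.
\end{assumption}

To measure regularity, let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence with $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The \emph{Denjoy--Carleman class} $\E$ consists of the smooth functions $a$ such that, on each compact subset of the domain, there is $C$ with
\[
|\partial^\alpha a|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}\qquad\text{for all multi-indices }\alpha .
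\]
It contains the analytic functions and is closed under sums, products, composition and differentiation \cite{bm}. It is \emph{quasianalytic} if a member defined on a connected open set vanishes identically as soon as its Taylor series at one point is zero. A class that is not quasianalytic contains cutoff functions \cite[Sections 1.3--1.4]{hormander}. The choice $M_j=1$ gives the real analytic functions, the case of main interest.

\subsection{Overflow issue for a nonlinear reference}

We will see that the actuator recovers $u(k)$ if it can predict it with an error below $qsl(k)/2$, and that it fails if the error is larger. A fixed linear predictor, as in \cite{feng}, is not enough. Consider
\[
w(k+1)=w(k)^2-2,\qquad y(k)=w(k)=2\cos(2^k\theta),\qquad u(k)=\hat y(k).
\]
The functions $\cos(2^k\theta)$ are orthogonal on $[0,\pi]$. For any $c_1,\dots,c_L$, the root mean square over $\theta$ of $w(k)+\sum_jc_jw(k-j)$ is therefore at least $\sqrt2$. Since $u-w\to0$ uniformly in $\theta$, overflow occurs for some $\theta$, whatever the modulus.

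An exact nonlinear recursion is not enough either. If $w(k+1)=1-w(k)$ and $y=w^3$, then $y(k+1)=(1-y(k)^{1/3})^3$. Near $y=0$, this formula turns an error of size $l$ into one of size $l^{1/3}$, which exceeds $ql$ for small $l$. We need a Lipschitz recursion. Here a longer memory provides one, namely $y(k+1)=y(k-1)$. The question is whether a longer memory always does.

\textbf{Control objectives:} Evaluate \eqref{ctr} over ciphertexts, and find a finite $q$ and an actuator algorithm such that the applied input $u_a(k)$ equals the input $u(k)$ of the quantized loop at every step. We keep the constraints of \cite{feng}. The server has no secret key and never resets its state. The actuator receives only the encrypted input, has no access to $y$, and sends nothing to the server. Real arithmetic at the actuator is assumed exact.

\section{Encrypted tracking control}

\subsection{Encrypted controller design and finite modulus}

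Put $\bar\xi(k)=\xi(k)/l(k)$ and $\bar u(k)=u(k)/(sl(k))$. Then \eqref{ctr} becomes the integer recursion
\begin{equation}\label{int}
\bar\xi(k+1)=\frac F{\gamma_k}\bar\xi(k)+\frac G{\gamma_k}\bar y(k),\qquad
\bar u(k)=\frac Hs\bar\xi(k)+\frac Js\bar y(k).
\end{equation}

\textbf{Encrypted controller:} The server receives $\mathbf y(k)=\Enc(\bar y(k)\bmod q)$. Starting from $\boldsymbol\xi(0)=\Enc(0)$, it computes
\begin{equation}\label{enc}
\boldsymbol\xi(k+1)=\frac F{\gamma_k}\cdot\boldsymbol\xi(k)\oplus\frac G{\gamma_k}\cdot\mathbf y(k),\qquad
\mathbf u(k)=\frac Hs\cdot\boldsymbol\xi(k)\oplus\frac Js\cdot\mathbf y(k).
\end{equation}

\textbf{Algorithm on the actuator side:} The actuator forms a prediction $\hat u(k)$ from $u_a(0),\dots,u_a(k-1)$. With $\mu(k)=\Dec(\mathbf u(k))$, it applies
\begin{equation}\label{act}
u_a(k)=sl(k)\left(\mu(k)-q\left\lfloor\frac{\mu(k)-\hat u(k)/(sl(k))}{q}+\frac12\right\rfloor\right).
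\end{equation}
We call \eqref{sys} with input $u_a$, together with \eqref{enc} and \eqref{act}, the \emph{encrypted loop}. The next lemma is the induction of \cite{feng}, stated for a general predictor.

\begin{lemma}\label{lem:unwrap}
Suppose that the predictor, fed with the inputs of the quantized loop, satisfies $\|u(k)-\hat u(k)\|<qsl(k)/2$ for all $k$. Then the encrypted loop with the same $x(0)$ has $u_a(k)=u(k)$ for all $k$.
\end{lemma}

\begin{proof}
Suppose the inputs agree before time $k$. Then the two loops have the same $\bar y(0),\dots,\bar y(k)$ and the same $\hat u(k)$. By \eqref{int} and \eqref{enc}, $\mu(k)=\bar u(k)\bmod q$. The right side of \eqref{act} does not change when multiples of $q$ are added to $\mu(k)$, so we may replace $\mu(k)$ by $\bar u(k)$. The floor is then zero.
\end{proof}

The predictor is built from the following fact, which is proved in the Appendix.

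\begin{lemma}\label{lem:chain}
Let $a_0,a_1,\dots$ be nonnegative functions on a Euclidean space, all in one quasianalytic class $\E$, and let $\mathcal K$ be compact. There are an integer $L\ge1$ and constants $C_j$ such that $a_j\le C_j(a_0+\dots+a_{L-1})$ on $\mathcal K$ for every $j$.
\end{lemma}

\begin{lemma}[Nonlinear Cayley--Hamilton property]\label{lem:ch}
Let $T:\R^N\to\R^N$ and $\psi:\R^N\to\R^m$ belong to a quasianalytic class $\E$, and let $Z\subset\R^N$ be nonempty and compact. There are $L\ge1$, $\Lambda\ge0$ and a $\Lambda$-Lipschitz map $\Phi:\R^{mL}\to\R^m$ such that
\begin{equation}\label{reg}
\psi(T^Lz)=\Phi\big(\psi(z),\psi(Tz),\dots,\psi(T^{L-1}z)\big)\qquad\text{for all }z\in Z .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} to $a_j(z,z')=\|\psi(T^jz)-\psi(T^jz')\|_2^2$ and $\mathcal K=Z\times Z$. The case $j=L$ gives $\Lambda$ with
\begin{equation}\label{lip}
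\|\psi(T^Lz)-\psi(T^Lz')\|\le\Lambda\max_{0\le j<L}\|\psi(T^jz)-\psi(T^jz')\|,\qquad z,z'\in Z .
\end{equation}
Following McShane \cite{mcshane}, define the components of $\Phi$ by
\begin{equation}\label{phi}
\Phi_i(U_0,\dots,U_{L-1})=\min_{z'\in Z}\Big\{\psi_i(T^Lz')+\Lambda\max_{0\le j<L}\|U_j-\psi(T^jz')\|\Big\}.
\end{equation}
This is a minimum of $\Lambda$-Lipschitz functions, so it is $\Lambda$-Lipschitz. Let $U_j=\psi(T^jz)$ with $z\in Z$. By \eqref{lip}, the expression in braces is at least $\psi_i(T^Lz)$, with equality at $z'=z$.
\end{proof}

The set $Z$ need not be invariant, and the outputs need not determine the state. For polynomial $T$ and $\psi$, inequality \eqref{lip} follows directly from Hilbert's basis theorem. Indeed, for some $L$ the components of $\psi(T^Lz)-\psi(T^Lz')$ lie in the ideal generated by those of the earlier differences, and the polynomial coefficients are bounded on $Z\times Z$. For linear maps, the Cayley--Hamilton theorem gives constant coefficients.

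We apply Lemma~\ref{lem:ch} to the set $Z$ of Assumption~\ref{as:1} and to the loop without quantization,
\[
\psi(z)=H\xi+Jg(x),\qquad T(z)=\big(f(x,\psi(z)),\,F\xi+Gg(x)\big),\qquad z=(x,\xi).
\]
The predictor is
\begin{equation}\label{pred}
\hat u(k)=0\quad(k<L),\qquad \hat u(k)=\Phi\big(u_a(k-L),\dots,u_a(k-1)\big)\quad(k\ge L).
\end{equation}
Two more constants enter the modulus. Start \eqref{sys} and \eqref{ctr} at $z$, with measurement errors $\mathbf d=(d_0,\dots,d_L)$, and let $\Psi_j(z,\mathbf d)$ be the input after $j$ steps, $0\le j\le L$. These maps are smooth, and $\Psi_j(z,0)=\psi(T^jz)$. By compactness there are $\beta$ and $C_u$ with
\begin{equation}\label{beta}
\|\Psi_j(z,\mathbf d)-\psi(T^jz)\|\le\beta\|\mathbf d\|,\qquad \|\Psi_0(z,\mathbf d)\|\le C_u
\end{equation}
whenever $z\in Z$ and $\|\mathbf d\|\le l(0)/2$. We can now state the main result.

\begin{theorem}\label{th:main}
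Let $f$ and $g$ be real analytic or, more generally, belong to a quasianalytic class $\E$. Let the controller \eqref{ctr} be rational, and let \eqref{zoom} and Assumption~\ref{as:1} hold. If
\begin{equation}\label{q}
q>\frac1{s\gamma^L}\max\Big\{(1+\Lambda)\beta,\ \frac{2C_u}{l(0)}\Big\},
\end{equation}
then the encrypted loop with predictor \eqref{pred} satisfies $u_a(k)=u(k)$ for all $k\ge0$ and all $x(0)\in X_0$. In particular, it achieves asymptotic tracking \eqref{track}.
\end{theorem}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:unwrap} along the quantized loop. For $k<L$ we have $l(k)\ge\gamma^Ll(0)$, so \eqref{q} gives $\|u(k)\|\le C_u<qsl(k)/2$.

For $k\ge L$, put $z=z(k-L)\in Z$ and $\mathbf d=(d(k-L),\dots,d(k))$. Then $u(k-L+j)=\Psi_j(z,\mathbf d)$ and $\|\mathbf d\|\le l(k-L)/2\le\gamma^{-L}l(k)/2$. By \eqref{beta},
\[
\|u(k-L+j)-\psi(T^jz)\|\le\tfrac12\beta\gamma^{-L}l(k),\qquad 0\le j\le L .
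\]
Using \eqref{reg} and the Lipschitz constant of $\Phi$, we obtain
\begin{align*}
\|u(k)-\hat u(k)\|&\le\|u(k)-\psi(T^Lz)\|+\Lambda\max_{0\le j<L}\|u(k-L+j)-\psi(T^jz)\|\\
&\le\tfrac12(1+\Lambda)\beta\gamma^{-L}l(k)<\tfrac12qsl(k).
\end{align*}
The two loops therefore coincide, and \eqref{track} follows from Assumption~\ref{as:1}.
\end{proof}

\begin{remark}
The actuator needs no parameter values, since these are components of $x$. For polynomial systems, all coefficients of $f$, $g$ and the controller can be treated as constant states. One map $\Phi$ then serves all loops with given dimensions and degree and with given bounds on the coefficients and the state. On the other hand, the proof gives no estimate of $L$ or $\Lambda$, and evaluating \eqref{phi} may cost more than evaluating the controller.
\end{remark}

\begin{remark}
The proof compares the loop with an unquantized trajectory over only $L$ steps, so sensitivity to initial conditions is harmless. Sensor noise bounded by a multiple of $l(k)$ changes only the constants, provided Assumption~\ref{as:1} still holds. Persistent noise is not covered, here or in \cite{feng}. The unbounded internal state discussed in \cite{feng} need not be stored: \eqref{act} adds to $\hat u(k)$ the centered remainder of $sl(k)\mu(k)-\hat u(k)$ modulo $qsl(k)$, and these quantities are bounded.
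\end{remark}

For linear plants, a controller satisfying Assumption~\ref{as:1} can be designed without knowing the exosystem.

\begin{corollary}\label{cor}
Let $x_p(k+1)=Ax_p(k)+Bu(k)$, $y_p(k)=Cx_p(k)$ be a stabilizable and detectable plant with rational matrices and with $x_p(0)$ in a bounded set. Suppose that
\[
\mathcal R(\lambda)=\begin{bmatrix}\lambda I-A&-B\\ C&0\end{bmatrix}
\]
has full row rank for $|\lambda|=1$. Let $v(k)=V(w(k))$ and $w(k+1)=S(w(k))$, where $S$ and $V$ are analytic and $w(0)$ lies in a compact set $W$ with $S(W)\subseteq W$.

There are an integer $\tau\ge0$, a linear filter $v\mapsto r$ with summable two-sided impulse response, and a rational controller with input $y(k)=(y_p(k),r(k+\tau))$, all depending only on $(A,B,C)$, such that the encrypted loop achieves $y_p(k)-v(k)\to0$ exponentially with a finite modulus. If $\mathcal R(\lambda)$ has full row rank for all $|\lambda|\ge1$, the reference provider can send $v(k+\tau)$ instead of $r(k+\tau)$.
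\end{corollary}

\begin{proof}
Let $\delta\in\mathbb Q[\lambda]$ be the monic greatest common divisor of the maximal minors of $\mathcal R$. Its roots are the points where the rank drops. Adjugate matrices and B\'ezout's identity give a matrix $P$ over $\mathbb Q[\lambda]$ with $\mathcal RP=\delta I$. The last block column of $P$ consists of polynomial matrices $\Pi$ and $\Gamma$ with
\[
(\lambda I-A)\Pi=B\Gamma,\qquad C\Pi=\delta I .
\]
Let $\tau$ bound their degrees. Expand $1/\delta(\lambda)=\sum_{j\in\Z}b_j\lambda^j$ on the unit circle, and put $r(k)=\sum_jb_jv(k+j)$, with $v=0$ at negative times. Then $r$ is bounded uniformly in $w(0)$, and $\delta(\sigma)r=v$. Hence $x_r=\Pi(\sigma)r$ and $u_r=\Gamma(\sigma)r$ form a bounded trajectory of the plant with output $v$.

Choose rational $K$ and $L_o$ such that $A+BK$ and $A-L_oC$ are Schur, and use
\[
\hat x(k+1)=A\hat x(k)+Bu(k)+L_o\big(\hat y_p(k)-C\hat x(k)\big),\qquad
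u=K\hat x+(\Gamma-K\Pi)(\sigma)\hat r ,
\]
where a shift register holds the quantized values $\hat r$. This controller has the form \eqref{ctr}. Take a constant $\gamma_k=\gamma<1$ as in \eqref{zoom}. For $k\ge\tau$, the pair $(x_p-x_r,\,x_p-\hat x)$ obeys a block triangular linear system with diagonal blocks $A+BK$ and $A-L_oC$, driven by exponentially decaying quantization errors. It therefore decays exponentially, uniformly in the initial states.

Append $r(k),\dots,r(k+\deg\delta-1)$ to the state $(x_p,w)$. Because $\delta(\sigma)r=V(w)$, the extended state obeys an analytic recursion, and $r(k+\tau)$ is an analytic function of it. Let $X_0$ be the set of the resulting initial states. Assumption~\ref{as:1} holds, and Theorem~\ref{th:main} applies.

In the last case $\delta$ is Schur. Define $r$ as above, but with $v$ set to zero before time $\tau$. Then $r(k+\tau)$ is the response to $v(k+\tau)$ of the causal stable filter $1/\delta$, started at rest. Place this rational filter in the controller. Its output error decays exponentially, and the same argument applies with no appended state.
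\end{proof}

\subsection{Necessity of quasianalyticity}

Outside the quasianalytic classes, the residues may contain no information about the reference at all.

\begin{theorem}\label{th:smooth}
Suppose that $\E$ is not quasianalytic. There are a system \eqref{sys} of class $\E$ and a static integer controller that satisfy Assumption~\ref{as:1} for every schedule $l(k)\to0$ and have the following property. For every $q$ and every such schedule, no rule that determines the input from the residues $\bar y(k)\bmod q$ achieves \eqref{track}.
\end{theorem}

\begin{proof}
Take $\phi\in\E$ with $\phi=1$ on $[-1,-3/4]$ and $\phi=0$ on $[-1/2,1]$. Consider
\begin{gather*}
w_i(k+1)=2w_i(k)^2-1\quad(i=1,2),\qquad y(k)=\phi(w_1(k))\,w_2(k),\\
v(k+1)=y(k),\qquad x_p(k+1)=u(k),\qquad e=x_p-v,
\end{gather*}
with $x_p(0)=v(0)=0$ and $w(0)\in[-1,1]^2$. The controller $u=\hat y$ gives $|e(k+1)|\le l(k)/2$, so Assumption~\ref{as:1} holds. The exosystem has the solutions $w_i(k)=\cos(2^k\theta_i)$.

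Fix $q$ and the schedule. Choose $0\le k_1<k_2<\cdots$ such that
\[
ql(k_j)\le\tfrac12,\qquad \epsilon_j:=4\pi\,2^{k_j-k_{j+1}}<\tfrac12l(k_j).
\]
In particular $\epsilon_j<1/4$. Put $\theta_1=\pi\sum_{j\ge1}2^{-k_j}$ and $k_0=-1$. For $k_{j-1}<k\le k_j$,
\[
2^k\theta_1\equiv\pi2^{k-k_j}+t\pmod{2\pi}\qquad\text{with }0\le t\le\epsilon_j .
\]
Thus $w_1(k_j)\le-\cos(1/4)<-3/4$, while $w_1(k)\ge-1/4$ at all other times. It follows that $y(k_j)=w_2(k_j)$, and that $y(k)=0$ at all other times.

Pick a multiple $b_j$ of $ql(k_j)$ in $[1/2,1]$. Choose $t_j\in[0,2\pi2^{-k_j})$ recursively so that $\cos(2^{k_j}(t_1+\dots+t_j))=b_j$, and put $\theta_2=\sum_jt_j$. Then
\[
|w_2(k_j)-b_j|\le2^{k_j}\sum_{i>j}t_i\le\epsilon_j<\tfrac12l(k_j),
\]
so $\bar y(k_j)=b_j/l(k_j)$ is a multiple of $q$.

For this initial state every residue is zero, although $\limsup_kv(k)\ge1/2$. Every residue is also zero when $w_1(0)=1$, and then $v\equiv0$. A rule based on the residues produces the same $x_p$ in both cases, so it cannot track both references.
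\end{proof}

By Theorems~\ref{th:main} and~\ref{th:smooth}, every loop of class $\E$ satisfying Assumption~\ref{as:1} admits a finite modulus in this architecture if and only if $\E$ is quasianalytic. The obstruction is not one of data rate. The exosystem above is a Lipschitz map of a square, so an encoder with access to $w$ could transmit it with vanishing error at a finite rate.

\subsection{Unknown models and an explicit solution}

We now replace \eqref{pred} by a predictor fitted to the recent inputs. Given $p_0,\dots,p_{2N}\in\R^m$ and $c=(c_0,\dots,c_N)\in\R^{N+1}$, define
\[
D_i(c)=\sum_{j=0}^Nc_jp_{i+j},\qquad 0\le i\le N .
\]
For $\kappa>0$, let $\hat c$ be any solution of
\begin{equation}\label{lp}
\min_{c:\ c_0=1}\ \max\big\{\kappa\|c\|_1,\ \|D_1(c)\|,\dots,\|D_N(c)\|\big\}.
\end{equation}
This is a linear program, and it does not involve $p_0$.

\textbf{Algorithm on the actuator side:} Given $N$, $\kappa$ and a weight $\eta\in(0,1]$, the actuator solves \eqref{lp} at time $k\ge2N$ and predicts as follows:
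\begin{equation}\label{free}
p_j=\frac{\eta^ju_a(k-j)}{sl(k)}\quad(1\le j\le2N),\qquad
\hat u(k)=-sl(k)\sum_{j=1}^N\hat c_jp_j .
\end{equation}
With $p_0=\bar u(k)$, the prediction error is $u(k)-\hat u(k)=sl(k)D_0(\hat c)$. The next lemma bounds it without any excitation condition.

\begin{lemma}\label{lem:lp}
Suppose that some $c$ with $c_0=1$ satisfies $\kappa\|c\|_1\le b$ and $\|D_i(c)\|\le b$ for $0\le i\le N$. Then $\|D_0(\hat c)\|\le2b^2/\kappa-b$.
\end{lemma}

\begin{proof}
By optimality, $\kappa\|\hat c\|_1\le b$ and $\|D_i(\hat c)\|\le b$ for $1\le i\le N$. Both $\sum_ic_iD_i(\hat c)$ and $\sum_j\hat c_jD_j(c)$ equal $\sum_{i,j}c_i\hat c_jp_{i+j}$. Therefore
\[
\|D_0(\hat c)\|=\Big\|\sum_{j=0}^N\hat c_jD_j(c)-\sum_{i=1}^Nc_iD_i(\hat c)\Big\|
\le\frac b\kappa\,b+\Big(\frac b\kappa-1\Big)b .\qedhere
\]
\end{proof}

\textbf{Unknown linear loops:} Let $f$, $g$ and $h$ be linear, with unknown real coefficients. The quantized loop is then
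\begin{equation}\label{lin}
z(k+1)=A_{cl}z(k)+B_{cl}d(k),\qquad u(k)=C_{cl}z(k)+Jd(k),\qquad z(k)\in\R^N .
\end{equation}
We do not assume that $z$ is bounded, so ramps and exponentially growing references are allowed.

\begin{theorem}\label{th:lin}
Let $\gamma_k=\gamma$ in \eqref{zoom}, and let $R\ge1$. Consider all loops \eqref{lin} in which $A_{cl}$, $B_{cl}$, $C_{cl}$, $J$ and $z(0)/l(0)$ have norm at most $R$.
\begin{enumerate}
\item[(a)] Use \eqref{free} with $\kappa=1$ and $\eta=\gamma$, and put $\hat u(k)=0$ for $k<2N$. If
\[
q>\frac{4(1+R)^{4N+2}}{s^2\gamma^{2N}},
\]
then $u_a(k)=u(k)$ for all $k$ in every such loop.
\item[(b)] Let $m=s=1$. If one causal actuator algorithm restores $u$ from its residues in all these loops, then $q\ge(R/\gamma)^{2N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\det(\lambda I-A_{cl})=\sum_{j=0}^N\chi_j\lambda^{N-j}$. Then $\chi_0=1$ and $\|\chi\|_1\le(1+R)^N$. For $t\ge N$, split each of $u(t-N),\dots,u(t)$ into the free response from $z(t-N)$ and the response to $d(t-N),\dots,d(t)$. The second part has norm at most $(R+\dots+R^{N+1})l(t-N)/2$. By the Cayley--Hamilton theorem, the free responses cancel in $\sum_j\chi_ju(t-j)$. Hence
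\begin{equation}\label{resid}
\Big\|\sum_{j=0}^N\chi_ju(t-j)\Big\|\le b\,sl(t),\qquad b:=\frac{(1+R)^{2N+1}}{s\gamma^N}.
\end{equation}
Let $k\ge2N$ and $c_j=\chi_j\gamma^{-j}$. Then $\|c\|_1\le b$, and
\[
D_i(c)=\frac{1}{sl(k-i)}\sum_{j=0}^N\chi_ju(k-i-j)
\]
has norm at most $b$ for $0\le i\le N$. Lemma~\ref{lem:lp} gives $\|u(k)-\hat u(k)\|\le2b^2sl(k)$. For $k<2N$, \eqref{lin} gives directly $\|u(k)\|\le2(1+R)^{2N+1}l(0)\le2b^2sl(k)$. Since $q>4b^2$, Lemma~\ref{lem:unwrap} applies.

(b) Fix $R_0\in(0,R)$ and disjoint nondegenerate compact intervals $I_1,\dots,I_N\subset[R_0,R]$. Consider the feedforward loops
\[
x_i(k+1)=\lambda_ix_i(k),\qquad y=\frac1N\sum_{i=1}^Nx_i,\qquad u=\hat y,
\]
with $\lambda_i\in I_i$ and $x_i(0)=a_i\in[l(0)/2,l(0)]$. They belong to the class. The map $(a,\lambda)\mapsto(y(k),\dots,y(k+2N-1))$ is injective, because a nontrivial combination of at most $2N$ distinct nonzero exponentials cannot vanish at $2N$ consecutive times. By the confluent Vandermonde formula, its Jacobian has absolute value
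\[
N^{-2N}\prod_ia_i\lambda_i^{2k}\prod_{i<j}(\lambda_i-\lambda_j)^4 .
\]
Its image therefore has volume at least $c_*R_0^{2Nk}$, with $c_*>0$ independent of $k$.

The actuator can produce at most $q^{k+2N}$ blocks $(u(k),\dots,u(k+2N-1))$. Each point of the image is within $l(k)/2$ of one of them. Thus $c_*R_0^{2Nk}\le q^{k+2N}(\gamma^kl(0))^{2N}$. Take $k$-th roots, let $k\to\infty$, and then let $R_0\to R$.
\end{proof}

\begin{remark}
A stabilizing linear regulator still tracks when its measurement error tends to zero. By part (a), every such regulator with rational matrices can be encrypted as it stands, and it keeps its robustness to plant parameters within the stated bounds. If $\chi$ is known, \eqref{resid} yields a modulus of order $\gamma^{-N}$. So, to leading order as $\gamma\to0$, not knowing the model doubles the number of bits in this bound, and the doubling cannot be avoided.
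\end{remark}

\textbf{Unknown quasi-periodic steady states:} The same algorithm works without any smoothness of $f$ and $g$ if the steady state is recurrent.

\begin{assumption}\label{as:2}
There are $C_0,C_1>0$, $\rho\in(0,1)$ and an integer $\nu\ge1$ with the following property. For each $x(0)\in X_0$ there are $\omega\in\R^\nu$ and a $C_0$-Lipschitz map $U:\R^\nu/\Z^\nu\to\R^m$ with $\|U\|\le C_0$ such that, for every error sequence $d$, the loop \eqref{sys}, \eqref{ctr} with $\hat y=y+d$ satisfies
\[
\max\big\{\|u(k)-U(k\omega)\|,\ \|e(k)\|\big\}\le C_0\rho^k+C_1\sum_{j=0}^k\rho^{k-j}\|d(j)\| .
\]
\end{assumption}

For instance, the controller of Corollary~\ref{cor} satisfies this assumption when the reference is a sum of $\nu$ triangular waves of bounded amplitude and unknown periods. If the plant state is measured, the observer can be dropped, and $F$ is then the integer matrix of a shift register.

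\begin{theorem}\label{th:qp}
\begin{enumerate}
\item[(a)] Let $F$ be an integer matrix and let Assumption~\ref{as:2} hold. Put
\[
E=1+\frac{C_1}{s(1-\rho)^2},\qquad l_0=\frac{8C_0}{s(1-\rho)},\qquad l(k)=l_0\,2^{-\lfloor\nu^{-1}\log_2(k+1)\rfloor}.
\]
Use \eqref{free} with $N=\lfloor k/4\rfloor$, $\kappa=5E/2$ and $\eta=1$, and put $\hat u(k)=0$ for $k<4$. If $q>30E$, then $u_a(k)=u(k)$ and $\|e(k)\|\le2Esl_0(k+1)^{-1/\nu}$ for all $k$.
\item[(b)] Consider the plant $x_p(k+1)=u(k)$ and all scalar references $v(k+1)=U(k\omega)$ with $U$ and $\omega$ as in Assumption~\ref{as:2}. If a fixed causal actuator receives one symbol of $\Z_q$ per step, produced in any manner, then $\sup_{U,\omega}|x_p(k)-v(k)|$ is not $o(k^{-1/\nu})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The schedule satisfies \eqref{zoom} with $\gamma_k\in\{1/2,1\}$, and
\[
l_0(k+1)^{-1/\nu}\le l(k)\le2l_0(k+1)^{-1/\nu}.
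\]
Hence $l(j)\le2(k-j+1)l(k)$ for $j\le k$, and so $\sum_j\rho^{k-j}\|d(j)\|\le l(k)/(1-\rho)^2$. Also $C_0\rho^k\le C_0/((1-\rho)(k+1))\le sl(k)$. The quantized loop therefore satisfies
\begin{equation}\label{close}
\max\big\{\|u(k)-U(k\omega)\|,\ \|e(k)\|\big\}\le Esl(k).
\end{equation}
For $k<4$ we have $l(k)\ge l_0/4$, and thus $\|u(k)\|\le(E+1)sl(k)$.

Let $k\ge4$, so that $N\ge(k+1)/8$. By Dirichlet's approximation theorem, there is $\tau\in\{1,\dots,N\}$ such that $\tau\omega$ is within $N^{-1/\nu}$ of $\Z^\nu$. For every $t$,
\[
\|U(t\omega)-U((t-\tau)\omega)\|\le8C_0(k+1)^{-1/\nu}\le sl(k).
\]
Moreover, $l(t)\le2l(k)$ for $k-2N\le t\le k$, because $t+1\ge(k+1)/2$. Take $c_0=1$, $c_\tau=-1$ and all other $c_j=0$. By \eqref{close}, $\|D_i(c)\|\le4E+1\le5E$ for $0\le i\le N$, and $\kappa\|c\|_1=5E$. Lemma~\ref{lem:lp} with $b=5E$ gives $\|u(k)-\hat u(k)\|\le15Esl(k)$. Lemma~\ref{lem:unwrap} and \eqref{close} complete the proof.

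(b) Take an integer $n_0\ge2$, and put $k_0=n_0^\nu$ and $\omega=(n_0^{-1},\dots,n_0^{-\nu})$. The points $k\omega$ with $k_0\le k<2k_0$ are at least $1/n_0$ apart on the torus. Indeed, for two such times $k\ne k'$, let $j\le\nu$ be the least index with $n_0^j\nmid k-k'$. Then $(k-k')/n_0^j$ is a non-integer multiple of $1/n_0$.

Any values in $[0,C_0/n_0]$ at these points therefore extend to an admissible $U$, by Lipschitz extension and truncation. The actuator can produce at most $q^{2k_0}$ blocks $(u(k_0),\dots,u(2k_0-1))$. If $|u(k)-U(k\omega)|\le\epsilon$ on this block for all $U$, comparison of volumes gives $q^{2k_0}(2\epsilon)^{k_0}\ge(C_0/n_0)^{k_0}$. Hence $\epsilon\ge C_0k_0^{-1/\nu}/(2q^2)$, and $k_0$ can be arbitrarily large.
\end{proof}

The modulus in part (a) depends only on $C_1$, $\rho$ and $s$. The amplitude of the reference and the number of frequencies affect only the schedule $l(k)$. The price is a memory that grows with time.

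\section{Example}

We work out the predictor by hand for a family of references that includes chaotic ones. Let
\[
y_p(k+1)=u(k)-\tfrac12u(k-1),\qquad v(k+1)=w(k),\qquad w(k+1)=w(k)^2+\theta,
\]
with $u(-1)=0$ and an unknown $\theta\in[-2,0]$. Suppose that $|w(0)|\le(1+\sqrt{1-4\theta})/2$. This interval is invariant and lies in $[-2,2]$. The provider sends $y=w$, and the controller is
\[
\xi(k+1)=u(k)=\tfrac12\xi(k)+\hat y(k).
\]
Its state matrix is not an integer. We take $s=\gamma=1/2$ and $l(k)=2^{-k}$, so that $|\hat y(k)|\le2$.

Eliminating $\theta$ gives $w(k)=w(k-1)^2+w(k-1)-w(k-2)^2$. With $a(k)=u_a(k)-u_a(k-1)/2$, we set $\hat u(0)=\hat u(1)=0$ and
\[
\hat u(k)=\tfrac12u_a(k-1)+a(k-1)^2+a(k-1)-a(k-2)^2,\qquad k\ge2 .
\]
Along the quantized loop $a=\hat y$. On $[-2,2]$, the maps $t^2+t$ and $t^2$ have Lipschitz constants $5$ and $4$. Therefore
\[
|u(k)-\hat u(k)|\le\tfrac12\big(l(k)+5l(k-1)+4l(k-2)\big)=13.5\,l(k),\qquad k\ge2 .
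\]
Also $|u(0)|\le2l(0)$ and $|u(1)|\le6l(1)$. For $q=2^6$, the tolerance in Lemma~\ref{lem:unwrap} is $16\,l(k)$. Six plaintext bits thus give $|y_p(k)-v(k)|\le2^{-k}$ for all $k\ge1$, although neither the server nor the actuator knows $\theta$.

\section{Conclusions}

A finite modulus does not depend on linearity of the plant or of the exosystem. For a rational linear controller and an analytic system, every uniformly bounded quantized loop that tracks can be reproduced exactly over additively homomorphic ciphertexts, without re-encryption. Among Denjoy--Carleman classes, quasianalyticity is the exact condition for this when the sensors send residues of rounded measurements. For unknown linear loops, and for convergent quasi-periodic loops with an integer controller state matrix, a linear program replaces the model and gives explicit moduli. Effective bounds on the memory and the modulus for general analytic loops remain open.

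\appendix
\section*{Appendix}

We prove Lemma~\ref{lem:chain}. The argument uses the Noetherian property only for formal power series. It passes from series to functions by the following form of resolution of singularities.

\medskip
\textbf{Resolution theorem (Bierstone and Milman \cite[Section 5]{bm}):} Let $\Sigma\not\equiv0$ be a function on $\R^n$ in a quasianalytic class $\E$, and let $\mathcal B$ be a closed ball. There are an $n$-dimensional manifold $Y$ and a map $\pi:Y\to\R^n$, both of class $\E$, and a compact set $Y_0\subseteq Y$ with $\pi(Y_0)=\mathcal B$, such that every point of $Y$ is the origin of a chart in which $\Sigma\circ\pi$ is a monomial times a nowhere vanishing function of the class.
\medskip

Fix $z_0\in\mathcal K$. The ring of real formal power series at $z_0$ is Noetherian. Hence there is $L_0\ge1$ such that the Taylor series of every $a_j$ lies in the ideal generated by those of $a_0,\dots,a_{L_0-1}$. Put $\Sigma=a_0+\dots+a_{L_0-1}$. We claim that $z_0$ has a neighborhood, \emph{independent of $j$}, on which $a_j\le C_j\Sigma$ for every $j$.

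If $\Sigma\equiv0$, all these Taylor series are zero, and every $a_j$ vanishes by quasianalyticity. Otherwise, apply the resolution theorem to a ball centered at $z_0$. At a point of $Y_0\cap\pi^{-1}(z_0)$, choose coordinates $t$ on an open cube $\Omega$ centered at the origin, such that $\Sigma\circ\pi$ is $t^\alpha$ times a nowhere vanishing function. Let $\Omega_0\subset\Omega$ be a smaller closed cube with the same center.

For $i<L_0$, we have $0\le a_i\circ\pi\le\Sigma\circ\pi\le C|t^\alpha|$ on $\Omega_0$. So, for each coordinate $r$ and each integer $0\le b<\alpha_r$, the derivative $\partial_r^b(a_i\circ\pi)$ vanishes on $\Omega_0\cap\{t_r=0\}$. The Taylor series of $a_i\circ\pi$ at the origin is thus divisible by $t^\alpha$. Substitution of the Taylor series of $\pi-z_0$ is a ring homomorphism. Consequently, the Taylor series of $a_j\circ\pi$ is divisible by $t^\alpha$ for \emph{every} $j$.

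For $b<\alpha_r$, the restriction of $\partial_r^b(a_j\circ\pi)$ to the connected set $\Omega\cap\{t_r=0\}$ is therefore a function of class $\E$ with zero Taylor series at the origin. By quasianalyticity it vanishes identically, and so do its derivatives in the other variables. Taylor's formula, applied to one variable after another, now gives
\[
|a_j\circ\pi(t)|\le|t^\alpha|\,\max_{\Omega_0}|\partial^\alpha(a_j\circ\pi)|\le C_j\,\Sigma\circ\pi(t),\qquad t\in\Omega_0 .
\]
The cube $\Omega_0$ does not depend on $j$.

The interiors of finitely many such cubes cover the compact set $Y_0\cap\pi^{-1}(z_0)$. The remainder of $Y_0$ is compact, and its image does not contain $z_0$. Since $\pi(Y_0)$ is a ball centered at $z_0$, the images of these cubes cover a neighborhood of $z_0$. This proves the claim.

Finally, cover $\mathcal K$ by finitely many of these neighborhoods, and let $L$ be the largest of the corresponding numbers $L_0$. The $a_i$ are nonnegative, so each local sum $\Sigma$ is at most $a_0+\dots+a_{L-1}$. Taking the largest of the finitely many constants for each $j$ proves the lemma. \qed

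\end{document}
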